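# Gaussian Tails and a Phase Transition in Density Support Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the union of the balls of radius $r_n$ centered at $n$ independent observations from a density $f$ on $\mathbb R^d$, and let $L_n$ be the volume of its symmetric difference with the support of $f$. We ask how far from its mean $L_n$ remains Gaussian, and what a sample looks like when it produces a much larger error. For any support of finite volume, we bound all cumulants of $L_n$ in terms of its variance and the volume of one ball, with absolute constants. The bound holds for unions of arbitrary independent random sets of bounded measure. Suppose next that $d\ge2$, that $f$ vanishes quadratically at the smooth boundary of a compact support, and that $nr_n^d\to\infty$ and $nr_n^{d+2}\to0$. We find the exponential rate of the probability that $L_n$ exceeds $x>1$ times its mean, and the limiting profile of the sample given this event. The profile is continuous for $x\le1.24$. For large $x$ it has a jump, so that the sample imitates a density with a sharp boundary.

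*Index Terms* — Support estimation, Coverage processes, Cumulants, Large deviations, Widom–Rowlinson model.

*AMS Classification:* 62G20, 60D05, 60F10.

## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$ whose support $S_f$ has finite Lebesgue measure $\lambda(S_f)$. The estimator of Devroye and Wise (1980) and its error are

$$S_n=\bigcup_{i=1}^n\mathcal B(X_i,r_n),\qquad L_n=\lambda(S_n\triangle S_f),$$

where $\mathcal B(y,r)$ is a closed Euclidean ball. Write $v_n=\omega_dr_n^d$ for the volume of one ball.

Biau, Cadre, and Pelletier (2008) found the asymptotic mean of $L_n$ when $f$ decreases quadratically to zero at a smooth boundary. In the same non-sharp setting, Biau, Cadre, Mason, and Pelletier (2009) proved that $L_n$ is asymptotically normal if $nr_n^d/(\ln n)^{4/3}\to\infty$ and $nr_n^{d+1}\to0$. The error then comes from a layer along the boundary which is thin, but much thicker than a ball.

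These theorems concern typical samples. Our question concerns the others: *how far does the Gaussian description extend, and what happens in the boundary layer when the error is several times its mean?*

The first half of the answer needs no geometry. We prove that the cumulants of $L_n$ satisfy

$$|\kappa_k(L_n)|\le 8\,k!\,(16v_n)^{k-2}\operatorname{Var}(L_n),\qquad k\ge3,\tag{1.1}$$

for every $d$, $n$, $r_n$ and every $f$ with $\lambda(S_f)<\infty$. The balls may even be replaced by arbitrary independent random sets of measure at most $v_n$. Berry–Esseen and Cramér estimates with absolute constants follow.

Berry–Esseen bounds for covered volumes were obtained by Goldstein and Penrose (2010), del Barrio (2015), and Lachièze-Rey and Peccati (2017). Heinrich (2005) bounded the cumulants for stationary Poisson models. The constants in these results depend on the model. Goldstein and Penrose list nonuniform points, general shapes, test functions and other regimes as extensions to be studied. For the classical occupancy problem, in which each set is a single point, Hwang and Janson (2008) obtained error bounds involving only the variance. In the generality of (1.1) there is no local dependence to exploit. Moreover, covering a point lowers the error inside $S_f$ and raises it outside, so the variance can be small through cancellation.

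The second half of the answer uses the quadratic boundary layer, with $d\ge2$, $nr_n^d\to\infty$ and $nr_n^{d+2}\to0$. Given that the error is at least $x>1$ times its asymptotic mean, we show that the density of the sample in this layer becomes

$$f(y)\,R\big(nv_nf(y),\theta_x\big),$$

where the factor $R$ and the number $\theta_x$ do not depend on $f$. For $x\le1.24$, the factor is continuous. For large $x$, it jumps from nearly $0$ to nearly $1$ across the level set $\{nv_nf=\theta_x\}$.

This jump is the liquid–vapor transition of the model of Widom and Rowlinson (1970). The existence of that transition is due to Ruelle (1971), and we use the percolation argument of Chayes, Chayes, and Kotecký (1995). See Dereudre and Houdebert (2021) for its phase diagram. To our knowledge, its role in support estimation has not been noticed.

Section 2 states the results, and Sections 3 to 5 prove them. Properties of the limiting functions are gathered in the Appendix.

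## 2 Deviations of $\lambda(S_n\triangle S_f)$

### 2.1 Notation and assumptions

Our first theorem is set in an abstract space. Random sets are indexed by standard Borel probability spaces and have jointly measurable indicator functions.

**Assumption Set 1**

(a) $A_1,\dots,A_n$ are independent random subsets of a $\sigma$-finite measure space $(E,m)$.

(b) $m(A_i)\le v$ for all $i$, where $v>0$ is a constant.

(c) $W=\int_{A_1\cup\dots\cup A_n}g\,\mathrm dm$, where $g:E\to[-1,1]$ is measurable.

The sets need not have the same law. Since

$$L_n=\lambda(S_f)+\int_{S_n}(1-2\,\mathbf 1_{S_f})\,\mathrm d\lambda,$$

the variable $L_n-\lambda(S_f)$ is of this form, with $v=v_n$.

For the large deviations we need the following conditions. The inward unit normal at $p\in\partial S_f$ is denoted by $e_p$.

**Assumption Set 2**

(a) $d\ge2$, $S_f$ is compact, and $\partial S_f$ is a $\mathcal C^2$ hypersurface.

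(b) $f$ is continuous on $\mathbb R^d$ and positive on the interior of $S_f$.

(c) $f(p+se_p)/s^2\to h(p)>0$ as $s\downarrow0$, uniformly in $p\in\partial S_f$.

These follow from the assumptions of Biau, Cadre, Mason, and Pelletier (2009) when $f$ is $\mathcal C^2$ up to the boundary. The function $h$ is necessarily continuous. With $\mathrm dp$ denoting surface measure, put

$$A_f=\int_{\partial S_f}\frac{\mathrm dp}{\sqrt{h(p)}},\qquad \mu_n=\frac{A_f}2\sqrt{\frac{\pi}{nv_n}},\qquad b_n=\frac{\mu_n}{v_n}.$$

Depth in the boundary layer will be measured by $z_n(y)=nv_nf(y)$. In the coordinates $(y,z_n(y))$, the limit of $\lambda/\mu_n$ on $S_f$ is

$$\nu(\mathrm dp,\mathrm dz)=\frac{\mathrm dp}{A_f\sqrt{h(p)}}\,\frac{\mathrm dz}{\sqrt{\pi z}}\qquad\text{on }\partial S_f\times[0,\infty).$$

We now define the limiting functions, which depend only on $d$. Let $|\cdot|=\lambda/\omega_d$, so that unit balls have measure 1. For an integer $\ell\ge1$, let $\xi$ be a Poisson process on $K_\ell=[0,\ell]^d$ with intensity measure $z|\cdot|$. Let $F(\xi)$ be the union of the unit balls centered at its points. For $z,\theta\ge0$, set

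$$G_\ell(z,\theta)=\frac1{|K_\ell|}\ln\mathbb E\exp\big(\theta|K_\ell\setminus F(\xi)|\big),\qquad G=\lim_{\ell\to\infty}G_\ell,$$

and

$$R(z,\theta)=1+\partial_z^+G(z,\theta),\qquad \Lambda(\theta)=\int_0^\infty G(z,\theta)\frac{\mathrm dz}{\sqrt{\pi z}}.$$

By Lemma 6.1 in the Appendix, $R$ takes values in $[0,1]$ and is nondecreasing in $z$. The function $\Lambda$ is convex and $\mathcal C^1$, with $\Lambda'(0)=1$ and $\Lambda'(\infty)=\infty$. For $x>1$, let $\theta_x$ be the smallest solution of $\Lambda'(\theta)=x$, and let

$$I(x)=\sup_{\theta\ge0}\big(\theta x-\Lambda(\theta)\big)=\theta_xx-\Lambda(\theta_x).$$

### 2.2 Main results

**Theorem 2.1** *Under Assumption Set 1, let $\sigma^2=\operatorname{Var}(W)$. Then:*

*(a) $\mathbb Ee^{tW}\ne0$ for every complex $t$ with $|t|\le\pi/(4v)$.*

*(b) $\ln\mathbb Ee^{t(W-\mathbb EW)}\le4\sigma^2t^2$ for every real $t$ with $|t|\le1/(16v)$.*

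*(c) $|\kappa_k(W)|\le8\,k!\,(16v)^{k-2}\sigma^2$ for every $k\ge3$.*

Let $\Phi$ be the standard normal distribution function.

**Corollary 2.1** *There are absolute constants $C,c>0$ such that, under Assumption Set 1 and if $\sigma>0$,*

$$\sup_{s\in\mathbb R}\big|\mathbb P(W-\mathbb EW\le s\sigma)-\Phi(s)\big|\le\frac{Cv}\sigma,$$

*and, for $0\le s\le c\sigma/v-1$,*

$$\left|\ln\frac{\mathbb P\big(\pm(W-\mathbb EW)\ge s\sigma\big)}{1-\Phi(s)}\right|\le\frac{Cv}{\sigma}(1+s^3).$$

**Remark 2.1** A sum of independent fair signs $\pm v$ satisfies Assumption Set 1, and its moment generating function vanishes at $i\pi/(2v)$. Hence the radius in (a) is within a factor 2 of the best possible. The same example shows that the form of (c) and the rate $v/\sigma$ cannot be improved.

**Remark 2.2** Theorem 2.1 also applies to the number of isolated vertices of a finite random hypergraph whose edges have size at most $v$ and are present independently, with arbitrary probabilities. Take $A_i$ to be the $i$th edge if it is present, and the empty set otherwise.

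We turn to deviations of the order of the mean.

**Theorem 2.2** *Suppose that Assumption Set 2 holds, that (r.i) $nr_n^d\to\infty$ and that (r.ii) $nr_n^{d+2}\to0$.*

*(a) The function $\Lambda$ extends holomorphically to $\{|\theta|<\pi/4\}$, with $\Lambda''(0)>0$, and*

$$\frac{\kappa_k(L_n)}{b_nv_n^k}\to\Lambda^{(k)}(0),\qquad k\ge1.$$

*In particular, $\mathbb EL_n\sim\mu_n$.*

*(b) For every $x>1$,*

$$\frac1{b_n}\ln\mathbb P(L_n\ge x\mu_n)\to-I(x).$$

*(c) Let $x>1$, and let $\varphi$ be continuous with compact support on $\mathbb R^d\times[0,\infty)$. Conditionally on $\{L_n\ge x\mu_n\}$,*

$$\frac1{b_n}\sum_{i=1}^n\varphi\big(X_i,z_n(X_i)\big)\xrightarrow{\ \mathbb P\ }\int\varphi(p,z)\,z\,R(z,\theta_x)\,\nu(\mathrm dp,\mathrm dz).$$

By (a) and Corollary 2.1, the central limit theorem holds under (r.i) and (r.ii), at rate $b_n^{-1/2}\asymp(nr_n^{3d})^{1/4}$. The tails are equivalent to Gaussian tails up to $o(b_n^{1/6})$ standard deviations. Their logarithms remain Gaussian for all deviations $o(\mu_n)$, and (b) takes over at order $\mu_n$.

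Without conditioning, the limit in (c) holds with $R=1$. Thus $R(z,\theta_x)$ is the fraction of the usual observations that remain at depth $z$.

**Theorem 2.3** *Let $d\ge2$.*

*(a) If $1<x\le1.24$, then $R(\cdot,\theta_x)$ is continuous on $(0,\infty)$.*

*(b) For every $\varepsilon\in(0,1/2)$ there is $x_0=x_0(d,\varepsilon)$ such that, for $x\ge x_0$,*

$$R(z,\theta_x)\le\varepsilon\quad\text{if }z<\theta_x,\qquad R(z,\theta_x)\ge1-\varepsilon\quad\text{if }z\ge\theta_x.$$

*(c) As $x\to\infty$, $\theta_x\sim\pi x^2/4$ and $I(x)=\pi x^3/12+o(1)$.*

A very large error is therefore produced by almost emptying the layer $\{nv_nf<\theta_x\}$ and leaving the rest of the boundary region almost intact. The discontinuity is present at finite $x$, although $f$ is continuous. We do not determine the value of $x$ at which it first appears.

## 3 Proof of Theorem 2.1

Dividing $m$ by $v$, we may assume that $v=1$. Subsection 3.1 proves (a), using a sector argument of the kind developed in Barvinok (2016). A zero-free disc alone gives a Berry–Esseen bound only up to a logarithmic factor, which cannot be removed in general (Michelen and Sahasrabudhe, 2019). The main step is therefore (b), which brings in the true variance. It rests on a transport estimate (Subsection 3.2), based on the sequential coupling of Marton (1996). Subsection 3.3 combines the two.

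### 3.1 Absence of zeros

Let $\mathcal U=A_1\cup\dots\cup A_n$. For a measurable $\zeta:E\to\mathbb C$ with $|\zeta|\le\pi/4$, put

$$Z(\zeta)=\mathbb E\,e^{\int_{\mathcal U}\zeta\,\mathrm dm},\qquad Z_y(\zeta)=\mathbb E\Big[\mathbf 1\{y\notin\mathcal U\}\,e^{\int_{\mathcal U}\zeta\,\mathrm dm}\Big].$$

Part (a) is the case $\zeta=tg$ of the following lemma.

**Lemma 3.1** *For every family of $n$ independent sets of measure at most 1, and every such $\zeta$, we have $Z(\zeta)\ne0$ and $|Z_y(\zeta)|\le|Z(\zeta)|$ for all $y\in E$.*

**Proof** We use induction on $n$, the case $n=0$ being trivial. Fix $i$, and let a tilde refer to the family without $A_i$. For a set $B$ with $m(B)\le1$, let $\zeta_s=\zeta(1-s\mathbf 1_B)$, $0\le s\le1$. Then

$$\frac{\mathrm d}{\mathrm ds}\tilde Z(\zeta_s)=-\int_B\zeta(y)\big(\tilde Z(\zeta_s)-\tilde Z_y(\zeta_s)\big)\,m(\mathrm dy).$$

Since $\tilde Z(\zeta_s)\neq0$ by induction, integration gives

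$$\mathbb E\Big[e^{\int_{\mathcal U}\zeta\,\mathrm dm}\,\Big|\,A_i=B\Big]=e^{\int_B\zeta\,\mathrm dm}\,\tilde Z(\zeta_1)=\tilde Z(\zeta)\,w(B),$$

where

$$w(B)=\exp\left(\int_0^1\!\!\int_B\zeta(y)\frac{\tilde Z_y(\zeta_s)}{\tilde Z(\zeta_s)}\,m(\mathrm dy)\,\mathrm ds\right).$$

By induction again, the exponent has modulus at most $\pi/4$. So $w(B)$ is a nonzero element of the convex cone $\{|\arg|\le\pi/4\}$, and $Z(\zeta)=\tilde Z(\zeta)\,\mathbb Ew(A_i)\ne0$.

The numbers $\mathbb E[\mathbf 1\{y\notin A_i\}w(A_i)]$ and $\mathbb E[\mathbf 1\{y\in A_i\}w(A_i)]$ lie in this cone. They form an angle of at most $\pi/2$, so neither has larger modulus than their sum. Hence

$$\Big|\mathbb E\Big[\mathbf 1\{y\notin A_i\}\,e^{\int_{\mathcal U}\zeta\,\mathrm dm}\Big]\Big|\le|Z(\zeta)|.\tag{3.1}$$

This holds for every family of $n$ sets and every $i$.

If some $A_i$ contains $y$ almost surely, then $Z_y(\zeta)=0$. Otherwise, apply (3.1) for each $i$ to the family in which $A_1,\dots,A_{i-1}$ are conditioned to miss $y$. These families are still independent. Chaining the $n$ inequalities gives $|Z_y(\zeta)|\le|Z(\zeta)|$. $\square$

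### 3.2 A transport estimate

Let $P_i$ be the law of $A_i$, and let $\mathcal F_i$ be generated by $A_1,\dots,A_i$. Define

$$p_i(y)=\mathbb P(y\in A_i),\qquad q_i=\prod_{j>i}(1-p_j),\qquad u_i=\prod_{j\le i}(1-\mathbf 1_{A_j}).$$

Since $\mathbb E[W|\mathcal F_i]=\int g(1-u_iq_i)\,\mathrm dm$, we have $W-\mathbb EW=\sum_iD_i(A_i)$, with

$$D_i(B)=\int g\,u_{i-1}\,q_i\,(\mathbf 1_B-p_i)\,\mathrm dm.$$

Regard $D=(D_1,\dots,D_n)$ as a random element of the Hilbert space $\bigoplus_iL^2(P_i)$. Orthogonality of martingale differences gives $\mathbb E\|D\|^2=\sigma^2$.

Fix a real $t\ne0$, and let $\mathbb Q$ have density $e^{tW}/\mathbb Ee^{tW}$. Under $\mathbb Q$ and given $\mathcal F_{i-1}$, the set $A_i$ has a density $\rho_i$ with respect to $P_i$. Replacing one set changes $W$ by at most 2, so

$$\gamma\le\rho_i\le1/\gamma,\qquad\text{where }\gamma=e^{-2|t|}<1.$$

Put

$$\chi_i=\int(\rho_i-1)^2\,\mathrm dP_i,\qquad H=\sum_i\mathbb E_{\mathbb Q}\chi_i,\qquad N=\big(\mathbb E_{\mathbb Q}\|D\|^2\big)^{1/2}.$$

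**Lemma 3.2** *We have $N\le\sigma+(2+e^{|t|})\sqrt H$.*

**Proof** *The coupling.* Let $(A_i)$ have law $\mathbb Q$. Set

$$\varepsilon_i=\big(1-1/\rho_i(A_i)\big)_+,\qquad\tau_i=\int(1-\rho_i)_+\,\mathrm dP_i=\int(\rho_i-1)_+\,\mathrm dP_i.$$

Then

$$\mathbb E_{\mathbb Q}[\varepsilon_i|\mathcal F_{i-1}]=\tau_i,\qquad\mathbb E_{\mathbb Q}[\varepsilon_i^2|\mathcal F_{i-1}]\le\chi_i.\tag{3.2}$$

Given $\mathcal F_n$, choose sets $A_i'$ independently as follows. With probability $1-\varepsilon_i$, take $A_i'=A_i$. Otherwise, draw $A_i'$ from the law $(1-\rho_i)_+P_i/\tau_i$. Let $s_i(y)$ be the probability that a set with this last law contains $y$, with $s_i=0$ if $\tau_i=0$. The function $s_i$ is $\mathcal F_{i-1}$-measurable, and $\int s_i\,\mathrm dm\le1$. We keep the symbol $\mathbb Q$ for the joint law.

Given $(A_j,A_j')_{j<i}$, the law of $A_i'$ is $\min(\rho_i,1)P_i+(1-\rho_i)_+P_i=P_i$. Thus $(A_i')$ has the original product law. Build $D'$ from these sets, and let $\bar D=\mathbb E_{\mathbb Q}[D'|\mathcal F_n]$. By Jensen's inequality,

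$$\mathbb E_{\mathbb Q}\|\bar D\|^2\le\sigma^2.\tag{3.3}$$

The vector $\bar D$ is obtained from $D$ by replacing $u_i$ with

$$\bar u_i=\prod_{j\le i}\big(1-(1-\varepsilon_j)\mathbf 1_{A_j}-\varepsilon_js_j\big).$$

Let $\Delta_i=u_i-\bar u_i$. Bounding a variance by a second moment, and using the Cauchy–Schwarz inequality with $m(B)\le1$, we get

$$\|D-\bar D\|^2\le\sum_i\int\Big(\int_B|\Delta_{i-1}|\,q_i\,\mathrm dm\Big)^2P_i(\mathrm dB)\le\sum_i\int p_iq_i^2\Delta_{i-1}^2\,\mathrm dm.$$

The weights are deterministic, and $\sum_ip_iq_i^2\le\sum_i(q_i-q_{i-1})\le1$. Therefore

$$\mathbb E_{\mathbb Q}\|D-\bar D\|^2\le[\Delta]^2,\qquad\text{where }[T]^2=\int\max_i\mathbb E_{\mathbb Q}T_i^2\,\mathrm dm.\tag{3.4}$$

Note that $[\,\cdot\,]$ satisfies the triangle inequality.

*Decomposition of $\Delta$.* If $y\in A_j$ for some $j\le i$, then $|\Delta_i(y)|=\bar u_i(y)\le\varepsilon_j$. Otherwise, $0\le\Delta_i(y)\le\sum_{j\le i}\varepsilon_js_j(y)$. Consequently $|\Delta_i|\le T_i^{(1)}+|T_i^{(2)}|+T_i^{(3)}$, where

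$$T_i^{(1)}=\max_{j\le i}\varepsilon_j\mathbf 1_{A_j},\qquad T_i^{(2)}=\sum_{j\le i}(\varepsilon_j-\tau_j)s_j,\qquad T_i^{(3)}=u_i\sum_{j\le i}\tau_js_j.$$

By (3.2), $[T^{(1)}]^2\le\sum_j\mathbb E_{\mathbb Q}[\varepsilon_j^2m(A_j)]\le H$. For each $y$, the sequence $T_i^{(2)}(y)$ is a martingale, so

$$[T^{(2)}]^2\le\sum_j\mathbb E_{\mathbb Q}\Big[\chi_j\int s_j^2\,\mathrm dm\Big]\le H.$$

For the third term we use the fact that a point is unlikely to stay uncovered for long. Let

$$c_j(y)=\int\mathbf 1_B(y)\big(\rho_j(B)-1\big)^2P_j(\mathrm dB),\qquad w_{ji}=\prod_{j<l\le i}(1-\gamma p_l)>0.$$

We have $\int c_j\,\mathrm dm\le\chi_j$ and $\tau_js_j\le\sqrt{p_jc_j}$. Telescoping gives $\sum_{j\le i}\gamma p_jw_{ji}\le1$. By the Cauchy–Schwarz inequality,

$$\big(T_i^{(3)}\big)^2\le\frac{u_i}\gamma\sum_{j\le i}\frac{c_j}{w_{ji}}.$$

Since $\mathbb Q(y\in A_l|\mathcal F_{l-1})\ge\gamma p_l(y)$, we have $\mathbb E_{\mathbb Q}[u_i|\mathcal F_j]\le w_{ji}$. As $c_j$ is $\mathcal F_j$-measurable,

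$$\mathbb E_{\mathbb Q}\big(T_i^{(3)}\big)^2\le\frac1\gamma\sum_{j=1}^n\mathbb E_{\mathbb Q}c_j,$$

and so $[T^{(3)}]^2\le H/\gamma$.

Altogether $[\Delta]\le(2+e^{|t|})\sqrt H$. The lemma follows from (3.3) and (3.4). $\square$

### 3.3 Completion of the proof of Theorem 2.1

Let $\psi(t)=\ln\mathbb Ee^{t(W-\mathbb EW)}$, which is nonnegative for real $t$. Since $\int D_i\,\mathrm dP_i=0$,

$$|\psi'(t)|=\Big|\sum_i\mathbb E_{\mathbb Q}\int(\rho_i-1)D_i\,\mathrm dP_i\Big|\le N\sqrt H.\tag{3.5}$$

For $0<\rho\le1/\gamma$ we have $\rho\ln\rho-\rho+1\ge\gamma(\rho-1)^2/2$. The chain rule for relative entropy then gives

$$\frac{\gamma H}2\le\sum_i\mathbb E_{\mathbb Q}\int\rho_i\ln\rho_i\,\mathrm dP_i=t\psi'(t)-\psi(t)\le|t|N\sqrt H.$$

For $|t|\le1/16$, this yields $\sqrt H\le2.27\,|t|N$. By Lemma 3.2, $N\le\sigma+0.44N$, so $N\le1.8\,\sigma$. Now (3.5) gives $|\psi'(t)|\le8\sigma^2|t|$, which proves (b).

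For (c) we use Carathéodory's classical inequality.

**Fact 3.1** *If $\sum_{k\ge1}a_kt^k$ is holomorphic on $\{|t|<r\}$ and has real part at most $M$ there, then $|a_k|\le2Mr^{-k}$ for all $k\ge1$.*

Take $r=1/16$. By (a), $\psi$ is holomorphic on $\{|t|<r\}$. By (b), $\operatorname{Re}\psi(t)\le\psi(\operatorname{Re}t)\le4\sigma^2r^2$ on this disc. Hence $|\kappa_k(W)|/k!\le8\sigma^2r^{2-k}$. $\square$

Corollary 2.1 follows by applying the next result to $\pm(W-\mathbb EW)/\sigma$, with $\Delta=\sigma/(128v)$. See Saulis and Statulevičius (1991, Lemma 2.3 and Corollary 2.1).

**Fact 3.2** *Let $Y$ have mean 0 and variance 1, and suppose that $|\kappa_k(Y)|\le k!/\Delta^{k-2}$ for $k\ge3$. Then $\sup_s|\mathbb P(Y\le s)-\Phi(s)|\le C/\Delta$ and, for $0\le s\le c\Delta$,*

$$\mathbb P(Y\ge s)=(1-\Phi(s))\,e^{O(s^3/\Delta)}\Big(1+O\Big(\frac{1+s}\Delta\Big)\Big).$$

*All constants are absolute.*

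## 4 Proof of Theorem 2.2

We first compute exponential moments for a Poisson sample (Subsection 4.1). We then return to a sample of fixed size (Subsection 4.2) and deduce the theorem (Subsection 4.3). In this section $C,c>0$ are constants independent of $n$.

Put $\delta_n=(nv_n)^{-1/2}$, so that $\mu_n\asymp\delta_n$. By (r.i) and (r.ii), $\delta_n\to0$ and $r_n=o(\delta_n)$. Moreover $b_n/n\asymp\delta_n^3$, while $b_n\ge cr_n^{1-d}$ and $r_n\le n^{-1/(d+2)}$ for large $n$. Thus

$$\ln n=o(b_n),\qquad b_n=o(n).\tag{4.1}$$

Write $\varrho(y)=\operatorname{dist}(y,\partial S_f)$. Assumption Set 2 gives

$$c\varrho^2\le f\le C\varrho^2\ \text{ on }S_f,\qquad\lambda\{\varrho\le s\}\le Cs\ \text{ for }s\le1.\tag{4.2}$$

It also gives $z_n(p+se_p)=h(p)(s_+/\delta_n)^2+o(1)$, uniformly for $p\in\partial S_f$ and $|s|=O(\delta_n)$.

Fix $T>0$ and let $\mathcal D_T=\{y\in S_f:z_n(y)\le T\}$. By the last expansion, the oscillation of $z_n$ tends to zero uniformly over sets of diameter $O(r_n)$ which meet $\mathcal D_T$. The Jacobian of $(p,s)\mapsto p+se_p$ is $1+O(s)$. Hence, for every continuous $\chi$,

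$$\frac1{\mu_n}\int_{\mathcal D_T}\chi\big(y,z_n(y)\big)\,\mathrm dy\to\int_{\{z\le T\}}\chi\,\mathrm d\nu.\tag{4.3}$$

### 4.1 Exponential moments for a Poisson sample

Let $n'/n\to1$, and let $\Pi_n$ be a Poisson process of intensity $n'f$. Denote by $V$ the volume of the part of $S_f$ not covered by the balls of radius $r_n$ centered at its points. With $\varphi$ as in the theorem, write $\varphi_n(y)=\varphi(y,z_n(y))$.

**Lemma 4.1** *For every $\theta\ge0$,*

$$\frac1{b_n}\ln\mathbb E\exp\Big(\frac{\theta V}{v_n}+\sum_{y\in\Pi_n}\varphi_n(y)\Big)\to\Psi(\theta,\varphi):=\int\big[G(ze^\varphi,\theta)+z(e^\varphi-1)\big]\,\mathrm d\nu.$$

**Proof** The expectation equals

$$\exp\Big(n'\int f(e^{\varphi_n}-1)\,\mathrm d\lambda\Big)\,\mathbb E^*e^{\theta V/v_n},$$

where $\mathbb E^*$ refers to the intensity $n'fe^{\varphi_n}$. By (4.3), the first factor gives the second term of $\Psi$.

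Fix $T$ and $\ell$. Tile $\mathbb R^d$ by cubes of side $\ell r_n$, and keep those contained in $\mathcal D_T$. A point of $\mathcal D_T$ outside the kept cubes satisfies $\varrho=O(r_n)$ or $z_n\ge T-o(1)$. By (4.2) and (4.3), such points have total volume $o(\mu_n)$.

Let $V'$ be the sum, over the kept cubes, of the volume left uncovered by the points of that same cube. Let $V''$ be the uncovered volume of $S_f\setminus\mathcal D_T$. Points outside a cube affect at most a fraction $2d/\ell$ of it, so

$$V'-\frac{2d}\ell\lambda(\mathcal D_T)\le V\le V'+V''+o(\mu_n).\tag{4.4}$$

The terms of $V'$ are independent. After rescaling by $1/r_n$, the intensity on a kept cube with respect to $|\cdot|$ is $(n'/n)z_ne^{\varphi_n}$, which is uniformly within $o(1)$ of a constant. The uncovered volume decreases stochastically with the intensity, and $G_\ell$ is continuous. Therefore (4.3) gives, for every $s\ge0$,

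$$\frac1{b_n}\ln\mathbb E^*e^{sV'/v_n}\to\int_{\{z\le T\}}G_\ell(ze^\varphi,s)\,\mathrm d\nu.\tag{4.5}$$

To bound $V''$, use a grid of side $r_n/d$. A cell containing a sample point is covered. For large $n$, the cells meeting $S_f\setminus\mathcal D_T$ lie in $S_f\cap\{\varrho\ge c\sqrt T\delta_n\}$. They are empty independently. By (4.2), the one containing $y$ is empty with probability at most $\exp(-c\varrho(y)^2/\delta_n^2)$. Consequently,

$$\ln\mathbb E^*e^{sV''/v_n}\le\frac{C_s}{v_n}\int_{S_f\cap\{\varrho\ge c\sqrt T\delta_n\}}e^{-c\varrho^2/\delta_n^2}\,\mathrm d\lambda\le C_sb_ne^{-cT},\tag{4.6}$$

with constants independent of $T$.

The lower bound in the lemma follows from (4.4) and (4.5), on letting $\ell\to\infty$ and then $T\to\infty$. For the upper bound, let $\eta>0$. Hölder's inequality and (4.4)–(4.6) give

$$\limsup_n\frac1{b_n}\ln\mathbb E^*e^{\theta V/v_n}\le\frac1{1+\eta}\int_{\{z\le T\}}G_\ell\big(ze^\varphi,(1+\eta)\theta\big)\,\mathrm d\nu+C_\eta e^{-cT}.$$

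Let $\ell\to\infty$, then $T\to\infty$, then $\eta\to0$. These passages are justified by Lemma 6.1(a). $\square$

### 4.2 De-Poissonization

The part of $S_n$ outside $S_f$ has volume at most $Cr_n=o(\mu_n)$. A Poisson variable of mean $n$ equals $n$ with probability at least $c/\sqrt n$. Thus Lemma 4.1 with $n'=n$, together with (4.1), yields

$$\limsup_n\frac1{b_n}\ln\mathbb E\exp\Big(\frac{\theta L_n}{v_n}+\sum_{i=1}^n\varphi_n(X_i)\Big)\le\Psi(\theta,\varphi).\tag{4.7}$$

For a lower bound when $\varphi=0$, take $n'=n(1+\eta_n)$ with $\eta_n=(b_n/n)^{1/3}$. Realize $\Pi_n$ as $\{X_1,\dots,X_{N_n}\}$, where $N_n$ is an independent Poisson variable of mean $n'$. On $\{N_n\ge n\}$ we have $V\le L_n$. Hence

$$\mathbb Ee^{\theta V/v_n}\le\mathbb Ee^{\theta L_n/v_n}+\Big(\mathbb P(N_n<n)\,\mathbb Ee^{2\theta V/v_n}\Big)^{1/2}.$$

Here $\mathbb P(N_n<n)\le e^{-cn\eta_n^2}$ and $n\eta_n^2/b_n\to\infty$. By Lemma 4.1, the last term tends to zero. Since $\Psi(\theta,0)=\Lambda(\theta)$, we conclude that

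$$\Lambda_n(\theta):=\frac1{b_n}\ln\mathbb Ee^{\theta L_n/v_n}\to\Lambda(\theta),\qquad\theta\ge0.\tag{4.8}$$

### 4.3 Completion of the proof of Theorem 2.2

(a) By Theorem 2.1(a), $\Lambda_n$ is holomorphic on $\{|\theta|<\pi/4\}$. It vanishes at 0. Since $L_n\ge0$, its real part is at most $\Lambda_n(\pi/4)$, which is bounded by (4.8). Fact 3.1 shows that $(\Lambda_n)$ is locally uniformly bounded.

By (4.8) and Vitali's theorem, the sequence converges on the disc, and so do all its derivatives at 0. Finally, Lemma 6.1(c) gives $\Lambda'(0)=1$ and $\Lambda''(0)>0$.

(b) The upper bound follows from (4.8) and Markov's inequality. For the lower bound, let $x'>x$ and tilt the law by $\exp(\theta_{x'}L_n/v_n)$. Since $\Lambda$ is differentiable at $\theta_{x'}>0$, (4.8) and Markov's inequality show that $L_n/\mu_n\to x'$ in tilted probability. Undoing the tilt gives

$$\liminf_n\frac1{b_n}\ln\mathbb P(L_n\ge x\mu_n)\ge-I(x').$$

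The function $I$ is finite and convex, hence continuous. Let $x'\downarrow x$.

(c) Put $J=\int\varphi\,zR(z,\theta_x)\,\mathrm d\nu$. The function $G(\cdot,\theta_x)$ is convex and 1-Lipschitz, so it is differentiable outside a countable set. Dominated convergence gives

$$\Psi(\theta_x,s\varphi)=\Lambda(\theta_x)+sJ+o(s),\qquad s\to0.$$

For $\eta,s>0$, Markov's inequality and (4.7) imply

$$\limsup_n\frac1{b_n}\ln\mathbb P\Big(L_n\ge x\mu_n,\ \sum_i\varphi_n(X_i)\ge b_n(J+\eta)\Big)\le-I(x)-s\eta+o(s).$$

For small $s$, the right side is less than $-I(x)$. By (b), the corresponding conditional probability tends to zero. The same argument applies to $-\varphi$. $\square$

## 5 Proof of Theorem 2.3

From now on, spatial integrals and intensities refer to $|\cdot|$, and $B(y)=\mathcal B(y,1)$.

Let $\alpha,\beta\ge0$ be bounded functions with bounded support. The Widom–Rowlinson model consists of independent Poisson processes of red and blue points, with intensities $\alpha$ and $\beta$, conditioned on having no red point within distance 1 of a blue point. Let $\mathcal Z(\alpha,\beta)$ be the probability of this event multiplied by $e^{\int(\alpha+\beta)}$.

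Integrating out the blue points shows that

$$G_\ell(z,\theta)+z=\frac1{|K_\ell|}\ln\mathcal Z(z\mathbf 1_{K_\ell},\theta\mathbf 1_{K_\ell}).\tag{5.1}$$

Hence $G(z,\theta)+z$ is symmetric in $(z,\theta)$. Differentiating the series for $\mathcal Z$ gives

$$\mathrm d\ln\mathcal Z=\int\big(e^{-U_b}\,\mathrm d\alpha+e^{-U_r}\,\mathrm d\beta\big),\tag{5.2}$$

where $\mathrm d\alpha,\mathrm d\beta$ are variations of the intensities. Here $e^{-U_b(y)}$ and $e^{-U_r(y)}$ are the probabilities that $B(y)$ contains no blue point and no red point, respectively. In particular, for the model in (5.1),

$$1+\partial_zG_\ell=\frac1{|K_\ell|}\int_{K_\ell}e^{-U_b},\qquad\partial_\theta G_\ell=\frac1{|K_\ell|}\int_{K_\ell}e^{-U_r}.\tag{5.3}$$

If a point process on a bounded set has a positive density $j$ with respect to the unit Poisson process, its conditional intensity is $j(\xi\cup\{y\})/j(\xi)$. We need Theorem 1.1 of Georgii and Küneth (1997).

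**Fact 5.1** *Let two such processes have conditional intensities $\gamma_1$ and $\gamma_2$. If $\gamma_1(y,\xi)\le\gamma_2(y,\xi')$ whenever $\xi\subset\xi'$, then the second process stochastically dominates the first.*

### 5.1 Continuity of the profile for $x\le1.24$

We use a two-color version of the recursion of Michelen and Perkins (2020). Fix $z>0$ and $\theta<e$. Consider all models with $\alpha\le z\mathbf 1_{K_\ell}$ and $\beta\le\theta\mathbf 1_{K_\ell}$.

Given $y$, put $\beta_s=\beta(1-s\mathbf 1_{B(y)})$, and define $\alpha_s$ in the same way. Since $U_b(y)=\ln\mathcal Z(\alpha,\beta)-\ln\mathcal Z(\alpha,\beta_1)$, formula (5.2) gives the first of the identities

$$U_b^{\alpha,\beta}(y)=\int_0^1\!\!\int_{B(y)}\beta\,e^{-U_r^{\alpha,\beta_s}}\,\mathrm ds,\qquad U_r^{\alpha,\beta}(y)=\int_0^1\!\!\int_{B(y)}\alpha\,e^{-U_b^{\alpha_s,\beta}}\,\mathrm ds.$$

The second follows by exchanging the colors.

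Let a dot denote the derivative at $t=0$ when $\alpha$ is replaced by $e^t\alpha$. Let $\Gamma$ be the supremum of $|\dot U_b(y)|$ over all $y$ and all these models. It is finite, because $\dot U_b(y)$ is a difference of two expected numbers of red points, each at most $z|K_\ell|$.

The second identity gives $|\dot U_r|\le(1+\Gamma)U_r$. The first then gives

$$\Gamma\le\theta(1+\Gamma)\max_{u\ge0}ue^{-u}=\frac\theta e(1+\Gamma).$$

Thus $\Gamma\le\theta/(e-\theta)$, independently of $z$ and $\ell$. By (5.3), $\ln(1+\partial_zG_\ell)$ is a Lipschitz function of $\ln z$ with this constant.

Derivatives of convex functions converge wherever the limit is differentiable. It follows that

$$R(z,\theta)\le R(z',\theta)\le(z'/z)^{\theta/(e-\theta)}R(z,\theta),\qquad0<z<z',$$

first at points of differentiability, and then everywhere by right continuity. So $R(\cdot,\theta)$ is continuous for $\theta<e$.

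By Lemma 6.1(d), $\Lambda'(e)\ge\Lambda(e)/e\ge\frac43\sqrt{e/\pi}>1.24$. Hence $\theta_x<e$ whenever $x\le1.24$, and (a) follows.

### 5.2 The jump for large $x$

This step follows Chayes, Chayes, and Kotecký (1995). Let $K_\ell^+=[-2,\ell+2]^d$, and take $\alpha=\theta\mathbf 1_{K_\ell^+}$ and $\beta=\theta\mathbf 1_{K_\ell}$. Join points at distance at most 1. Every cluster has a single color, and a cluster not contained in $K_\ell$ is red.

When colors are ignored, the configuration has density proportional to $2^k$ with respect to the Poisson process of intensity $\theta$ on $K_\ell^+$. Here $k$ counts the clusters contained in $K_\ell$. A unit ball meets at most $3^d$ clusters, so the conditional intensity is at least $\theta2^{-3^d}$. By Fact 5.1, the configuration dominates a Poisson process of that intensity.

Divide $K_\ell^+$ into cells of side $1/(2d)$. Points in touching cells are joined. The dominated Poisson process occupies the cells independently, with a probability tending to 1 as $\theta\to\infty$. Since $d\ge2$, the probability that a given site belongs to an infinite cluster in site percolation on $\mathbb Z^d$ tends to 1 with the occupation probability.

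Hence there is $\theta_0=\theta_0(d,\varepsilon)$ with the following property. For $\theta\ge\theta_0$, every $\ell$ and every $y\in K_\ell$, with probability at least $1-\varepsilon$ all cells meeting $B(y)$ are occupied and are joined to $K_\ell^+\setminus K_\ell$ by occupied cells. On this event $B(y)$ contains a red point and no blue point. Therefore

$$e^{-U_b(y)}\ge1-\varepsilon,\qquad e^{-U_r(y)}\le\varepsilon,\qquad y\in K_\ell.\tag{5.4}$$

Now consider the function

$$(z,\theta')\mapsto|K_\ell|^{-1}\ln\mathcal Z(z\mathbf 1_{K_\ell^+},\theta'\mathbf 1_{K_\ell}).$$

It differs from $G_\ell(z,\theta')+z$ by at most $z|K_\ell^+\setminus K_\ell|/|K_\ell|$, so it converges to $G(z,\theta')+z$. It is convex in $\ln z$ and in $\ln\theta'$. By (5.2) and (5.4), at $(\theta,\theta)$ its first partial derivative is at least $1-\varepsilon$ and its second is at most $\varepsilon$.

In the limit, the right derivative in $z$ is at least $1-\varepsilon$ and the left derivative in $\theta'$ is at most $\varepsilon$. By symmetry, the left derivative in $z$ is also at most $\varepsilon$. That is,

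$$R(\theta,\theta)\ge1-\varepsilon,\qquad R(\theta-,\theta)\le\varepsilon.$$

Since $R$ is nondecreasing in $z$ and $\theta_x\to\infty$, this proves (b).

For (c), Lemma 6.1(d) and convexity give $\Lambda'(\theta)\sim2\sqrt{\theta/\pi}$, so $\theta_x\sim\pi x^2/4$. The supremum of $\theta x-\frac4{3\sqrt\pi}\theta^{3/2}$ equals $\pi x^3/12$ and is attained at $\theta=\pi x^2/4$. The two bounds in Lemma 6.1(d) then give $I(x)=\pi x^3/12+o(1)$. $\square$

## 6 Appendix: Properties of $G$ and $\Lambda$

Let $a=d^{-d}/\omega_d$ be the measure of a cell of side $1/d$. From Section 5, the proof below uses only (5.3) and Fact 5.1.

**Lemma 6.1**

*(a) The limit $G$ exists, $|G-G_\ell|\le2d\theta/\ell$, and*

$$0\le G(z,\theta)-(\theta-z)_+\le a^{-1}e^{-a|\theta-z|}.$$

*(b) $G$ is convex in each variable, and $0\le R\le1$.*

*(c) $\Lambda$ is convex and $\mathcal C^1$ on $[0,\infty)$. For some $c>0$ and all $0\le\theta\le1$,*

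$$\theta+c\theta^2\le\Lambda(\theta)\le\theta e^{\theta/2}.$$

*(d) The difference $\Lambda(\theta)-\frac4{3\sqrt\pi}\theta^{3/2}$ is nonnegative and tends to zero as $\theta\to\infty$.*

**Proof** (a) Split $K_{k\ell}$ into cubes of side $\ell$. As in (4.4), $|G_{k\ell}-G_\ell|\le2d\theta/\ell$. Exchanging $k$ and $\ell$ shows that $(G_\ell)$ is a Cauchy sequence, and letting $k\to\infty$ gives the stated rate. In particular, $G$ is continuous.

Clearly $G_\ell\ge0$, and the empty configuration gives $G_\ell\ge\theta-z$. Since occupied cells of side $1/d$ are covered,

$$G_\ell\le a^{-1}\ln\big(1+e^{a(\theta-z)}\big)\le(\theta-z)_++a^{-1}e^{-a|\theta-z|}.$$

(b) Convexity in $\theta$ follows from Hölder's inequality. The blue process $\eta$ has conditional intensity

$$\theta\exp\big(-z|B(y)\cap K_\ell\setminus F(\eta)|\big),$$

which increases with $\eta$ and decreases with $z$. By Fact 5.1, $e^{-U_b}$ increases with $z$. By (5.3), $1+\partial_zG_\ell$ is nondecreasing in $z$ and lies in $[0,1]$. Both properties pass to the limit.

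(c) The red process $\xi$ has conditional intensity $ze^{-\theta u}$, where $u=|B(y)\cap K_\ell\setminus F(\xi)|$ lies in $[0,1]$ and decreases with $\xi$. For $s\ge0$, Fact 5.1 shows that the red process at $(ze^s,\theta+s)$ dominates the one at $(z,\theta)$. By (5.3),

$$\partial_\theta G_\ell(ze^s,\theta+s)\le\partial_\theta G_\ell(z,\theta).$$

Integrate over an interval of $\theta$, let $\ell\to\infty$, and integrate against $\mathrm dz/\sqrt{\pi z}$. The right derivative of the convex function $\Lambda$ then satisfies

$$\Lambda'_+(\theta)\le\Lambda'_+(\theta+s)\le e^{s/2}\Lambda'_+(\theta).$$

Hence $\Lambda$ is $\mathcal C^1$.

The red process also dominates a Poisson process of intensity $ze^{-\theta}$. By (5.3), $G(z,\theta)\le\theta\exp(-ze^{-\theta})$, which integrates to $\Lambda(\theta)\le\theta e^{\theta/2}$.

For the lower bound, change the intensity in the definition of $G_\ell$ from $z$ to $z(1-s)$, where $s=\theta e^{-z}/2$. The relative entropy per unit measure is at most $zs^2$. Jensen's inequality gives

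$$G_\ell(z,\theta)\ge\theta e^{-z(1-s)}-zs^2\ge\theta e^{-z}+\tfrac14\theta^2ze^{-2z}.$$

Integrating in $z$ completes the proof of (c).

(d) Integrate the bounds in (a) against $\mathrm dz/\sqrt{\pi z}$. $\square$
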